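\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\EP}{\mathsf{N}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\op}{\mathrm{op}}

\begin{document}
\title{Minimax Reverse-Waterfilling for Sequential Coding of Parallel Gauss--Markov Processes: Robust Distortion, Dispersion and Error Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sequential coding of $p$ independent copies of a nondegenerate, time-varying, scalar Gauss--Markov process over a fixed finite horizon, under constraints on total rate and total squared error. Stavrou, Skoglund and Tanaka bounded the average performance of such codes by dynamic reverse-waterfilling. We show that their optimization problem is the case $z=0$ of a finite-dimensional game, whose value $\cD(R,z)$ solves two finer problems. (a) For every $p$ and $z\ge0$, it is a lower bound on the worst-case mean distortion, at worst-case mean rate $R$, over all source laws within relative entropy $pz^2/2$ of the model. For fixed $R>0$ and $z$, the bound is attained up to $O(\log p/p)$. (b) The least probability of exceeding rate $R$ or distortion $D$ is $Q(\sqrt p\,z+O(\log p/\sqrt p))$, where $\cD(R,z)=D$, uniformly on compact sets of positive $(R,D)$. This gives the dispersion, the excess-distortion exponent and the strong converse exponent. The remainders depend on the horizon and on the source. We also correct the original allocation rule, which can fail when some time instant receives zero rate.
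\end{abstract}

\section{Introduction}\label{sec:intro}

A remote estimator in a networked control system must act on each packet when it arrives. Sequential source coding models this requirement: every frame is encoded and reproduced before the next one is observed. Its theory mostly concerns averages under an exactly known source law. An average does not say how often a run misses its distortion target, or how much is lost if the model is wrong.

In this paper, we answer both questions for the multi-track estimation problem of Stavrou, Skoglund and Tanaka \cite{sst}, by strengthening their main lower bound.

\subsection{Literature review}

\paragraph*{Average performance of sequential codes}
The framework is due to Viswanathan and Berger \cite{vb} and Tatikonda \cite{tatikonda}. Ma and Ishwar \cite{ma} and Khina {\it et al.} \cite{khina} found the large-$p$ limits for Gauss--Markov frames under per-time constraints. Under a total distortion constraint, \cite[Theorem 1]{sst} gives a lower bound for every $p$ by a dynamic reverse-waterfilling rule taken from \cite{lcss}, and \cite[Theorem 2]{sst} approaches it with dithered lattice quantizers. Tanaka {\it et al.} \cite{tanaka} expressed the underlying information problem as a semidefinite program. Recently, Atay, Chandrasekaran and Kostina \cite{atay} showed that the directed-information bound is attained up to a logarithmic gap for general sources and plants. For the present source, their gap is $O(\log p/p)$ per dimension.

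\paragraph*{Excess-distortion probability}
For block codes, the error exponent was found by Marton \cite{marton}, and for memoryless Gaussian sources by Ihara and Kubo \cite{ihara}. The dispersion was found by Ingber and Kochman \cite{ingber} and by Kostina and Verd\'u \cite{kv}. Tian and Kostina \cite{tian} and Ta\c{s}\c{c}\i\ and Kostina \cite{tasci} extended it to Gaussian sources with memory. These two works diagonalize the covariance of the whole block, an operation that is not available to a causal encoder. Successive refinement and related problems are surveyed in \cite{zhou}. We know of no earlier determination of the dispersion or of the exponents for sequential coding of correlated Gauss--Markov frames.

\paragraph*{Uncertain source laws}
The classical rate distortion function of a relative entropy ball is studied in \cite{rezaei}, and a nonanticipative version is proposed in \cite[Remark IV.6]{csa}. Filtering under relative entropy uncertainty, without a rate constraint, is treated in \cite{levy}.

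\subsection{Contributions}

We fix the horizon $n$ and consider $p$ independent, identically distributed scalar Gauss--Markov processes with positive noise variances, under squared error. In \eqref{eq:value} we define a function $\cD(R,z)$ that does not depend on $p$, and we prove the following.
\begin{itemize}
\item[{\bf (1)}] For every $p$ and $z\ge0$, $\cD(R,z)$ bounds from below the minimax distortion over a relative entropy ball of radius $pz^2/2$, and its optimizer satisfies a minimax version of dynamic reverse-waterfilling (Theorem~\ref{thm:lower}). For fixed $R>0$ and $z\ge 0$, the bound is tight up to $O(\log p/p)$ (Theorem~\ref{thm:upper}).
\item[{\bf (2)}] As $p\to\infty$, the same function determines the optimal excess probability, by one formula that holds uniformly on compact sets of positive rates and distortions (Theorem~\ref{thm:excess}). The dispersion and both exponents follow (Corollaries~\ref{cor:disp} and~\ref{cor:exp}).
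\end{itemize}

\noindent{\it Discussion of the contributions.} At $z=0$, the inequality in {\bf (1)} is the convex-program bound behind \cite[Theorem 1]{sst}. That case and its tightness are known, and we do not narrow the logarithmic gap there. We do correct the formula given in \cite{sst} for the minimizer (Remark~\ref{rem:correct}).

The proofs rest on three facts. First, the realized distortion of any code is a fixed function of $n$ realized rates and $2n-1$ noise statistics, and the law of these statistics does not depend on the code. Second, a sphere-covering bound holds conditionally on all of them, future ones included. Third, the resulting game has a saddle point, so advance knowledge of the statistics would not improve its value. We borrow the entropy-power recursion of \cite{nair,khina}, the method of types \cite{marton,ck}, shape--gain quantization \cite{sakrison} and the signed-root coordinates of saddlepoint approximation \cite{lr}.

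\S\ref{sec:known} collects known results. \S\ref{sec:robust} and \S\ref{sec:excess} contain {\bf (1)} and {\bf (2)}, respectively. Open questions appear in \S\ref{sec:disc} and conclusions in \S\ref{sec:concl}. The longer proofs are in the appendices.

\paragraph*{\bf Notation}
Logarithms are natural and rates are in nats. We write $X_{s,t}=(X_s,\ldots,X_t)$, $x^+=\max(x,0)$, and $\|\cdot\|$ for the Euclidean norm. The standard Gaussian tail function is $Q$, and relative entropy is $\KL$. The entropy power of an $\mathbb R^p$-valued $X$ is $\EP(X)=e^{2h(X)/p}/(2\pi e)$, and $\EP(X|S)$ is defined in the same way from $h(X|S)$. For $r\in[0,\infty)^n$ we put $|r|=\sum_tr_t$, and $\Sigma_R=\{r\ge0:|r|\le R\}$. Throughout,
\[
m=2n-1,\qquad \delta=\frac{\log p}{p}.
\]
The positive constants $c,C$ may change from line to line. They may depend on $n$, on the source parameters and on the compact ranges under consideration, but never on $p$ or on the code.

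\section{Known Results on Sequential Coding}\label{sec:known}

We recall the class of codes and two results that we use without proof.

\begin{definition}(Sequential code)
A sequential code consists of measurable maps $S_t=f_t(X_{1,t},S_{1,t-1})$ and $Y_t=g_t(S_{1,t})\in\mathbb R^p$, $t=1,\ldots,n$. Given $S_{1,t-1}$, the packet $S_t$ ranges over a prefix-free set of binary words, which may consist of the empty word alone. Its length is denoted by $\ell(S_t)$.
\end{definition}

The possible concatenations $S_1\cdots S_t$ are again prefix-free, so Kraft's inequality applies to them.

\begin{lemma}(Entropy power inequality with dependence \cite[Corollary 3]{aras})\label{lem:ac}
Let two laws on $\mathbb R^p$ have finite entropies and second moments, and let $\kappa\in[0,1)$. They admit a coupling $(U,W)$ with $I(U;W)\le-\frac p2\log(1-\kappa^2)$ and
\[
\EP(U+W)\ge\EP(U)+\EP(W)+2\kappa\sqrt{\EP(U)\EP(W)}.
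\]
\end{lemma}

\begin{lemma}(Covering of a ball \cite{rogers})\label{lem:rogers}
There is an absolute constant $c_0$ such that, for all $p\ge1$ and $x\ge0$, the unit ball of $\mathbb R^p$ can be covered by at most $c_0p^{5/2}e^{px}$ balls of radius $e^{-x}$.
\end{lemma}

\section{Application in Robust Quantized State Estimation}\label{sec:robust}

We use the model of \cite[\S III]{sst}, with the coefficients indexed by the time at which they take effect.

\noindent{\bf State process.} Let $X_0=0$ and
\begin{equation}\label{eq:source}
X_t=\alpha_tX_{t-1}+\sigma_tN_t,\qquad t=1,\ldots,n,
\end{equation}
where the $N_t$ are independent $\mathcal N(0,I_p)$ vectors and $\sigma_t>0$. Multiplying $X_t$ and $Y_t$ by suitable signs, we assume $\alpha_t\ge0$. The law of $X_{1,n}$ is denoted by $\Prob$.

\noindent{\bf Rate and distortion.} The realized total rate and average distortion of a code, per dimension, are the random variables
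\[
\widehat R=\frac{\log2}{p}\sum_{t=1}^n\ell(S_t),\qquad
\widehat D=\frac1{np}\sum_{t=1}^n\|X_t-Y_t\|^2 .
\]

\noindent{\bf Performance.} For $z\ge0$, let $\mathcal M_z$ be the set of all laws $\mu$ of $X_{1,n}$ with $\KL(\mu\|\Prob)\le pz^2/2$. These laws need not be Gaussian, Markov or spatially independent. Define
\begin{equation}\label{eq:robust}
D^{\op}_p(R,z)=\inf\Big\{\sup_{\mu\in\mathcal M_z}\E_\mu\widehat D\ :\ \sup_{\mu\in\mathcal M_z}\E_\mu\widehat R\le R\Big\},
\end{equation}
where the infimum is over sequential codes. The case $z=0$ is the problem of \cite{sst} in distortion-rate form.

\subsection{Minimax dynamic reverse-waterfilling}

An {\it environment} is a vector $\xi=(b_1,a_2,b_2,\ldots,a_n,b_n)$ with $a_t\in\mathbb R$ and $b_t>0$. We set $a_1=0$. Given rates $r\in\mathbb R^n$, put $d_0=0$ and
\begin{equation}\label{eq:rec}
\lambda_t=\big(\alpha_t\sqrt{d_{t-1}}+\sigma_ta_t\big)^2+\sigma_t^2b_t^2,\qquad
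d_t=e^{-2r_t}\lambda_t,\qquad F(r,\xi)=\frac1n\sum_{t=1}^nd_t .
\end{equation}
Here $a_t$ and $b_t$ represent the noise along the previous estimation error and orthogonal to it. The cost of an environment is
\[
K(\xi)=\sum_{t=1}^nK_t(\xi),\qquad K_t(\xi)=\tfrac12\big(a_t^2+b_t^2-1-2\log b_t\big).
\]
It vanishes only at the nominal environment $\xi^0$, where $a_t=0$ and $b_t=1$. For $R\ge0$, define
\begin{equation}\label{eq:value}
\cD(R,z)=\begin{cases}
\displaystyle\min_{r\in\Sigma_R}\ \max_{K(\xi)\le z^2/2}F(r,\xi),&z\ge0,\\[2mm]
\displaystyle\min_{r\in\Sigma_R}\ \min_{K(\xi)\le z^2/2}F(r,\xi),&z\le0.
\end{cases}
\end{equation}
Negative values of $z$ are used in \S\ref{sec:excess}. We can now state the first main result.

\begin{theorem}(Lower bound on \eqref{eq:robust})\label{thm:lower}
For all $n,p\ge1$, $R\ge0$ and $z\ge0$,
\begin{equation}\label{eq:lower}
D^{\op}_p(R,z)\ge\cD(R,z).
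\end{equation}
If $R>0$, then $\cD(R,z)=\frac1n\sum_td_t$ for a positive solution $(d_t,\lambda_t,q_t,\beta_t)$ of
\begin{equation}\label{eq:wf}
\begin{aligned}
d_t&=\min\Big\{\lambda_t,\frac{\nu}{q_t}\Big\},&
\lambda_t&=\beta_t^2\alpha_t^2d_{t-1}+\beta_t\sigma_t^2,\\
q_{t-1}&=1+\alpha_t^2\beta_t\frac{q_td_t}{\lambda_t},\qquad&
\frac1{\beta_t}&=1-\eta\,\sigma_t^2\frac{q_td_t}{\lambda_t},
\end{aligned}
\end{equation}
with $d_0=0$ and $q_n=1$. The multipliers $\nu>0$ and $\eta\ge0$ are such that
\[
\sum_t\frac12\log\frac{\lambda_t}{d_t}=R,\qquad
\sum_t\Big[(\beta_t-1)^2\frac{\alpha_t^2d_{t-1}}{\sigma_t^2}+\beta_t-1-\log\beta_t\Big]=z^2 .
\]
For $z=0$ we have $\eta=0$ and $\beta_t=1$, and the solution is unique.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

\begin{remark}(Connection to \cite[Theorem 1]{sst})\label{rem:correct}
Let $z=0$. Then \eqref{eq:value} is the distortion-rate form of the program in \cite[Appendix A]{sst}. If all rates are positive, \eqref{eq:wf} reduces to $d_n=\nu$ and $d_t+\alpha_{t+1}^2d_t^2/\sigma_{t+1}^2=\nu$ for $t<n$. These are the water levels of \cite{sst}, with $\theta=1/(2\nu)$.

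The rule in \cite{sst} truncates these levels at $\lambda_t$. However, a truncation also changes the earlier weights $q_s$, and the rule omits this effect. For example, let $n=3$, $\sigma_1^2=10$, $\alpha_2=\alpha_3=\sigma_2=\sigma_3=1$ and $D=7/3$. The rule gives $\theta=1/12$, distortions $(2,2,3)$ and total rate $\frac12\log7.5$. The feasible distortions $(1.6,2.2,3.2)$ have the same sum and need only $\frac12\log(325/44)<\frac12\log7.4$. By Theorem~\ref{thm:upper} below, the value produced by the rule is therefore not a lower bound in this example when $p$ is large. The program itself is a valid lower bound, and \eqref{eq:wf} solves it.
\end{remark}

\subsection{Upper bound on the minimax distortion}

The recursion \eqref{eq:rec} holds along the sample paths of every code. Let $p\ge2$ and $Y_0=0$, and put
\[
E_t=X_t-Y_t,\qquad \widehat X_t=X_t-\alpha_tY_{t-1}=\alpha_tE_{t-1}+\sigma_tN_t .
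\]
Define the {\it realized} rates and environment by $\hat a_1=0$ and
\[
\hat r_t=\log\frac{\|\widehat X_t\|}{\|E_t\|},\qquad
\hat a_t=\frac{\langle N_t,E_{t-1}\rangle}{\sqrt p\,\|E_{t-1}\|}\ \ (t\ge2),\qquad
\hat b_t=\sqrt{\frac{\|N_t\|^2}{p}-\hat a_t^2}.
\]
These are well defined almost surely, because $X_t$ has a density and the reproductions take countably many values.

\begin{lemma}(Pathwise representation)\label{lem:path}
Almost surely, $\|\widehat X_t\|^2=p\lambda_t(\hat r,\hat\xi)$, $\|E_t\|^2=pd_t(\hat r,\hat\xi)$ and $\widehat D=F(\hat r,\hat\xi)$. Under $\Prob$, the time-$t$ part $\hat\xi_t$ of $\hat\xi$ is independent of $X_{1,t-1}$. With $j=1$ for $t=1$ and $j=2$ otherwise, its density on $\mathbb R^j$ is
\begin{equation}\label{eq:density}
c_{p,j}\,p^{j/2}\,b_t^{-j}e^{-pK_t(\xi)}\quad(b_t>0),\qquad c\le c_{p,j}\le C .
\end{equation}
\end{lemma}
\begin{IEEEproof}
The identities follow by splitting $N_t$ along $E_{t-1}$ and its orthogonal complement. We have $p\hat b_1^2\sim\chi^2_p$. For $t\ge2$ and given $X_{1,t-1}$, the variables $\sqrt p\,\hat a_t\sim\mathcal N(0,1)$ and $p\hat b_t^2\sim\chi^2_{p-1}$ are independent. Stirling's formula then gives \eqref{eq:density}.
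\end{IEEEproof}

\noindent{\bf Shape--gain DPCM scheme.} Fix $r\ge0$, and write $l_t=\|\widehat X_t\|/\sqrt p$ and $e_t=\|E_t\|/\sqrt p$. The encoder sends the integer $J_t=\lfloor pl_t\rfloor+1$ with the Elias code, using at most $2\log_2J_t+1$ bits. The vector $\sqrt p\,\widehat X_t/J_t$ lies in the unit ball. Using Lemma~\ref{lem:rogers}, the encoder sends the index of a center $v_t$ within distance $e^{-r_t}$ of it. The decoder outputs $Y_t=\alpha_tY_{t-1}+J_tv_t/\sqrt p$. On every sample path,
\begin{equation}\label{eq:scheme}
e_t\le e^{-r_t}l_t+\frac1p,\qquad \widehat R\le|r|+C\delta+\frac2p\sum_t\log(1+l_t).
\end{equation}

\begin{theorem}(Upper bound on \eqref{eq:robust})\label{thm:upper}
For fixed $n$, $R>0$ and $z\ge0$, as $p\to\infty$,
\[
D^{\op}_p(R,z)\le\cD(R,z)+O(\log p/p).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\section{Application to the Excess-Distortion Probability}\label{sec:excess}

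We now return to the nominal law and ask how often a code must miss its targets.

\noindent{\bf Performance.} Define
\begin{equation}\label{eq:eps}
\epsilon_p(R,D)=\inf\Prob\big(\widehat R>R\ \text{or}\ \widehat D>D\big),
\end{equation}
where the infimum is over sequential codes. A code may thus divide its budget among the time instants according to what it has observed.

The converse rests on the following bound. Its hypothesis on the code can always be met at the price of one bit per frame.

\begin{lemma}(Sequential sphere covering)\label{lem:cover}
Fix a compact set $\mathcal K$ of environments and $\bar R>0$. Let $p\ge2$, and consider a code with $\|E_t\|\le\|\widehat X_t\|$ for all $t$. For all $R\ge0$, $\tilde R\in[0,\bar R]$ and axis-parallel cubes $B\subset\mathcal K$ of side $1/p$,
\[
\Prob\big(\widehat R\le R,\ |\hat r|>\tilde R\ \big|\ \hat\xi\in B\big)\le Cp^{2n}e^{-p(\tilde R-R)}.
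\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:cover}.
\end{IEEEproof}

By Lemma~\ref{lem:game} in Appendix~\ref{app:game}, $\cD(R,\cdot)$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Let $z(R,D)$ be the solution of $\cD(R,z)=D$. The second main result is as follows.

\begin{theorem}(Uniform characterization of \eqref{eq:eps})\label{thm:excess}
Fix $n$ and the source parameters. For every compact subset of $(0,\infty)^2$ there are $C$ and $p_0$ such that, for all $(R,D)$ in that subset and all $p\ge p_0$,
\begin{equation}\label{eq:main}
Q\Big(\sqrt p\,z(R,D)+\frac{C\log p}{\sqrt p}\Big)\le\epsilon_p(R,D)\le Q\Big(\sqrt p\,z(R,D)-\frac{C\log p}{\sqrt p}\Big).
\end{equation}
The upper bound is achieved by a code whose packet lengths are fixed in advance.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:excess}.
\end{IEEEproof}

\subsection{Dispersion and exponents}

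Fix $0<D<\cD(0,0)$, and let $R(D)>0$ solve $\cD(R,0)=D$. With $(d_t,\lambda_t,q_t,\nu)$ the solution of \eqref{eq:wf} for $R=R(D)$ and $z=0$, define
\begin{equation}\label{eq:V}
V=\frac12\sum_{t=1}^n\Big(\frac{q_td_t}{\nu}\Big)^2\bigg[1-\Big(\frac{\alpha_t^2d_{t-1}}{\lambda_t}\Big)^2\bigg].
\end{equation}
The factor $q_td_t/\nu$ equals one at every instant with positive rate.

\begin{corollary}(Dispersion)\label{cor:disp}
For fixed $\epsilon\in(0,1)$,
\[
\inf\{R:\epsilon_p(R,D)\le\epsilon\}=R(D)+\sqrt{\frac Vp}\,Q^{-1}(\epsilon)+O\Big(\frac{\log p}p\Big).
\]
If $x_p\to0$ and $\sqrt p\,x_p\to\infty$, then $-\log\epsilon_p(R(D)+x_p,D)\sim px_p^2/(2V)$.
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:disp}.
\end{IEEEproof}

\begin{corollary}(Exponents)\label{cor:exp}
Fix $R,D>0$ and put $z=z(R,D)$. If $D>\cD(R,0)$, then $-\log\epsilon_p(R,D)=pz^2/2+O(\log p)$. If $D<\cD(R,0)$, then $-\log(1-\epsilon_p(R,D))=pz^2/2+O(\log p)$.
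\end{corollary}
\begin{IEEEproof}
Use \eqref{eq:main}, $1-Q(y)=Q(-y)$, and $-\log Q(y)=y^2/2+O(\log y)$ as $y\to\infty$.
\end{IEEEproof}

\begin{remark}(Connections to existing works)
For $n=1$ we obtain $V=1/2$, as in \cite{ingber,kv}, and $z^2=s-1-\log s$ with $s=De^{2R}/\sigma_1^2$, as in \cite{ihara}. If all $\alpha_t$ vanish, then $V=\frac12\sum_t\min(1,\sigma_t^2/\nu)^2$, which agrees with \cite[Corollary 2]{tasci}.
\end{remark}

\subsection{Steady-state value of the dispersion}

\begin{corollary}(Time-invariant sources at low distortion)\label{cor:ss}
Let $\alpha_t=\alpha$ and $\sigma_t=\sigma$ for all $t$, and let $0<D<\sigma^2$. With $R_\infty=\frac12\log(\alpha^2+\sigma^2/D)$,
\[
\lim_{n\to\infty}\frac Vn=\frac12\big(1-\alpha^4e^{-4R_\infty}\big).
\]
\end{corollary}
\begin{IEEEproof}
Let $n\ge2$. For $d>0$ put $\lambda=\alpha^2d+\sigma^2$ and $\nu=d\lambda/\sigma^2$. Choose $d\in(0,D]$ with $(n-1)d+\nu=nD$. Since $d<\sigma^2$, the values $d_t=d$ and $q_t=\nu/d$ for $t<n$, together with $d_n=\nu$, solve \eqref{eq:wf} with $\eta=0$ and all rates positive. Hence $V=\frac12+\frac{n-1}2\big(1-(\alpha^2d/\lambda)^2\big)$. Finally, $d\to D$ as $n\to\infty$.
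\end{IEEEproof}

Here $p\to\infty$ is taken before $n\to\infty$. For $0<\alpha<1$ and small $D$, block codes have dispersion $1/2$ per sample \cite{tian}. Causality therefore lowers the dispersion, although it raises the first-order rate.

\section{Discussion and Open Questions}\label{sec:disc}

\subsection{Remainder terms}
We have not determined the coefficient of $\log p$ in Theorem~\ref{thm:excess}, or tracked how the constants grow with $n$. The latter is needed to let $n$ and $p$ grow together.

\subsection{Non-isotropic and non-Gaussian processes}
Rotational symmetry reduces the environment to two numbers per time instant. Other sources would require a larger set of statistics, and our proof of the saddle point does not cover them.

\subsection{Closed-loop control}
The control bounds of \cite{sst} rely on a separation formula for the mean quadratic cost. That formula does not describe the tail of the cost, so a control version of Theorem~\ref{thm:excess} needs a further argument.

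\section{Conclusion}\label{sec:concl}

For parallel Gauss--Markov processes over a fixed horizon, dynamic reverse-waterfilling is the nominal case of a game between a rate allocation and an environment. The value of the game bounds the robust distortion in every dimension. As the dimension grows, it determines both the robust distortion and the optimal excess probability, up to logarithmic remainders.

\appendices

\section{Properties of the Game}\label{app:game}

The map $\omega(b)=\operatorname{sgn}(b-1)\sqrt{b^2-1-2\log b}$ is a smooth diffeomorphism from $(0,\infty)$ onto $\mathbb R$, with $\omega'(1)=\sqrt2$. Replacing each $b_t$ by $\omega(b_t)$ turns $\xi$ into a vector $\zeta\in\mathbb R^m$ with $K(\xi)=\|\zeta\|^2/2$. We also write $F(r,\zeta)$, which is a smooth function.

For a function $\phi$ on $\mathbb R^m$, let $\phi^\star(z)$ be its maximum over $\|\zeta\|\le|z|$ if $z\ge0$, and its minimum there if $z\le0$. Put $\phi_R=\min_{r\in\Sigma_R}F(r,\cdot)$. For $A\ge2$ and $L\ge1$, call $\phi$ {\it $(A,L)$-regular} if it is $L$-Lipschitz on $\|\zeta\|\le A$, has an $L$-Lipschitz gradient on $\|\zeta\|\le1/L$, and satisfies $\|\nabla\phi(0)\|\ge1/L$.

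\begin{lemma}\label{lem:game}
\begin{itemize}
\item[(a)] For $R,z\ge0$, $F$ has a saddle point $(r^*,\xi^*)$ on $\Sigma_R\times\{K\le z^2/2\}$ with all $a_t^*\ge0$. Hence $\cD(R,z)=\phi_R^\star(z)$ for all real $z$. Moreover, $\Gamma_r(x)=\max_{K(\xi)\le x}F(r,\xi)$ is concave in $x\ge0$.
\item[(b)] If $r\ge0$, $z\le0$ and $K(\xi)+(|r|-R)^+\le z^2/2$, then $F(r,\xi)\ge\cD(R,z)$.
\item[(c)] $\cD$ is locally Lipschitz, and $\cD(R,\cdot)$ is an increasing bijection onto $(0,\infty)$. On compact sets of $(R,z)$, its difference quotients in $z$ are bounded below by a positive constant.
\item[(d)] Given $\bar R$ and $A$, the functions $F(r,\cdot)$, $r\in\Sigma_{\bar R}$, and $\phi_R$, $R\le\bar R$, are $(A,L)$-regular with a common $L$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) Let $\Lambda_t(d,x)$ be the maximum of $\lambda_t$ in \eqref{eq:rec} subject to $d_{t-1}=d$ and $K_t\le x$. For $t\ge2$ and $d>0$, substitute $u=a_t\sqrt d$ and $w=a_t^2+b_t^2$ to get
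\[
\Lambda_t(d,x)=\max\big\{\alpha_t^2d+2\alpha_t\sigma_tu+\sigma_t^2w\ :\ w-1-\log(w-u^2/d)\le2x\big\}.
\]
The objective is linear and the constraint function is jointly convex in $(d,u,w)$, so $\Lambda_t$ is jointly concave. The constraint function is strictly convex in $(u,w)$ and the objective is not constant, so the maximizer is unique. It has $a_t\ge0$, since $|a_t|$ does at least as well as $a_t$. It follows that $\Lambda_t$ is nondecreasing in $d$. For $t=1$ the variables $d$ and $u$ are absent, and concavity and uniqueness hold for the same reasons.

For $k\in[0,\infty)^n$, let $G(r,k)=\max\{F(r,\xi):K_t(\xi)\le k_t\ \forall t\}$, a continuous function. By monotonicity, all the $d_t$ are maximized simultaneously by the choice $d_t=e^{-2r_t}\Lambda_t(d_{t-1},k_t)$. The maximizing $\xi$ is therefore unique and has $a\ge0$. By induction on $t$, $G$ is concave in $k$.

If $a\ge0$, each $d_t(r,\xi)$ is log-convex in $r$, because sums, products and square roots preserve log-convexity. So $F(\cdot,\xi)$ is convex for such $\xi$, and $G$ is convex in $r$. By the minimax theorem, $G$ has a saddle point $(r^*,k^*)$ on $\Sigma_R\times\Sigma_{z^2/2}$.

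Let $\xi^*$ be the maximizer in $G(r^*,k^*)$. It maximizes $F(r^*,\cdot)$ on $\{K\le z^2/2\}$. Since it is the unique maximizer in $G(r^*,k^*)$, Danskin's theorem gives $\nabla_rG(r^*,k^*)=\nabla_rF(r^*,\xi^*)$. Thus $r^*$ satisfies the first-order optimality condition for the convex function $F(\cdot,\xi^*)$ on $\Sigma_R$, and $(r^*,\xi^*)$ is a saddle point. For $z\le0$, the identity $\cD=\phi_R^\star$ only exchanges two minima. Finally, $\Gamma_r(x)=\max_{k\in\Sigma_x}G(r,k)$ is concave.

(b) Associate with $(r,\xi)$ the scalar chain $U_1=\sigma_1b_1Z_1$,
\[
U_t=\Big(\alpha_t+\frac{\sigma_ta_t}{\sqrt{d_{t-1}}}\Big)e^{-r_{t-1}}U_{t-1}+\sigma_tb_tZ_t,
\]
where the $Z_t$ are independent standard Gaussians. Then $\E U_t^2=\lambda_t$. For fixed $r$, this is a bijection between environments and laws of nondegenerate centered Gaussian Markov chains. With $U_0=0$ and $r_0=0$,
\begin{equation}\label{eq:chain}
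nF=\sum_t\E(e^{-r_t}U_t)^2,\qquad
K=\sum_t\frac{\E(U_t-\alpha_te^{-r_{t-1}}U_{t-1})^2}{2\sigma_t^2}-h(U_{1,n})+\text{const}.
\end{equation}
Fix $i$ and $x\in[0,r_i]$, and let $r'$ be $r$ with $r_i$ lowered by $x$. Write $U_{1,i}=vU_i+U^\perp$, where $v\in\mathbb R^i$ and $U^\perp$ is independent of $U_{i,n}$. Put $U'_{1,i}=e^{-x}vU_i+U^\perp$, and $U'_t=U_t$ for $t>i$. The backward transition kernels before time $i$ are unchanged, so $U'$ is Markov and $h(U')=h(U)-x$.

Since $e^{-r_i'}U_i'=e^{-r_i}U_i$, the terms of $F$ in \eqref{eq:chain} with $t\ge i$ and those of $K$ with $t>i$ do not change. Each remaining term of the two sums is the second moment of a fixed linear form in $U_{1,i}$, and so does not increase. The environment $\xi'$ corresponding to $(r',U')$ therefore satisfies $F(r',\xi')\le F(r,\xi)$ and $K(\xi')\le K(\xi)+x$. Removing a total rate $(|r|-R)^+$ in this way gives a pair that is feasible in \eqref{eq:value}.

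(c) In the coordinates $(r,\zeta)$, the feasible sets in \eqref{eq:value} are Lipschitz in $(R,z)$ for the Hausdorff distance. So $\cD$ is locally Lipschitz, and it is positive. Next, $F(r,e^x\xi)=e^{2x}F(r,\xi)$. On compact sets and for $|x|\le1$, this scaling moves $\zeta$ by at most $C|x|$. For $0\le x\le1$ we obtain
\[
\cD(R,z+Cx)\ge e^{2x}\cD(R,z)\quad(z\ge0),\qquad
\cD(R,z-Cx)\le e^{-2x}\cD(R,z)\quad(z\le0).
\]
This bounds the difference quotients. Taking $\xi=e^x\xi^0$ with $x\to\pm\infty$ shows that the range is $(0,\infty)$.

(d) The Lipschitz bounds on the functions follow from smoothness of $F$. Also $\partial F/\partial b_1\ge2\sigma_1^2e^{-2\bar R}/n$ at $\xi^0$, which settles the claim for $F(r,\cdot)$.

At $\zeta=0$, $nF$ equals $\sum_t\sigma_t^2e^{-2r_t}$ plus a nonnegative combination of exponentials of linear forms in $r$. Hence $\nabla_r^2F\succeq cI$ on $\Sigma_{\bar R}$, and by continuity this persists for $\zeta$ near $0$. There, the minimizer $r(\zeta)$ over $\Sigma_R$ is unique and Lipschitz in $\zeta$, uniformly in $R$. Danskin's theorem gives $\nabla\phi_R(\zeta)=\nabla_\zeta F(r(\zeta),\zeta)$, and the claim follows.
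\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

{\it An unfavorable law.} Fix a code that is feasible in \eqref{eq:robust}, and let $\xi^*=(a_t,b_t)_t$ be as in Lemma~\ref{lem:game}(a). We construct $\mu$ by keeping \eqref{eq:source} and changing the law of the noise. Put $w_t=a_t^2+b_t^2$, and let $N_1\sim\mathcal N(0,w_1I_p)$.

Let $t\ge2$, and condition on a value $s$ of $S_{1,t-1}$ of positive probability. Couple $\alpha_tX_{t-1}$ with $\sigma_tN_t$, where $N_t\sim\mathcal N(0,w_tI_p)$, using Lemma~\ref{lem:ac} with $\kappa=a_t/\sqrt{w_t}$. If $\alpha_t=0$, use the independent coupling. Draw $N_t$ given $(X_{t-1},s)$ according to this coupling, conditionally independently of the rest of the past.

The hypotheses of Lemma~\ref{lem:ac} hold by induction. Second moments are finite because each $N_t$ is Gaussian. Entropies are finite by \eqref{eq:epi} below. They remain finite after conditioning on an event of positive probability, which increases a density by at most a constant factor.

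By the chain rule, time $t$ contributes to $\KL(\mu\|\Prob)$ the amount
\[
I(X_{t-1};N_t|S_{1,t-1})+\frac p2(w_t-1-\log w_t)\le\frac p2\Big(\log\frac{w_t}{b_t^2}+w_t-1-\log w_t\Big)=pK_t(\xi^*).
\]
Hence $\mu\in\mathcal M_z$.

{\it The entropy-power recursion.} All quantities in this step are computed under $\mu$. By construction,
\begin{equation}\label{eq:epi}
\EP(X_t|S_{1,t-1}=s)\ge\Big(\alpha_t\sqrt{\EP(X_{t-1}|S_{1,t-1}=s)}+\sigma_ta_t\Big)^2+\sigma_t^2b_t^2 .
\end{equation}
Since $a_t\ge0$, the function $u\mapsto\log[(\alpha_te^{u/2}+\sigma_ta_t)^2+\sigma_t^2b_t^2]$ is convex and nondecreasing. Taking logarithms and applying Jensen's inequality shows that \eqref{eq:epi} also holds for $\EP(\cdot|S_{1,t-1})$.

Put $r_t=I(X_t;S_t|S_{1,t-1})/p\ge0$. Then $|r|\le H(S_{1,n})/p\le\E_\mu\widehat R\le R$, and $\EP(X_t|S_{1,t})=e^{-2r_t}\EP(X_t|S_{1,t-1})$. By induction, $\EP(X_t|S_{1,t})\ge d_t(r,\xi^*)$. The maximum-entropy inequality gives $\E_\mu\|X_t-Y_t\|^2\ge p\,\EP(X_t|S_{1,t})$. Therefore
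\[
\E_\mu\widehat D\ge F(r,\xi^*)\ge F(r^*,\xi^*)=\cD(R,z),
\]
which proves \eqref{eq:lower}.

{\it The waterfilling equations.} Work at the saddle point, and let $q_t$ be the derivative of $nF$ with respect to $d_t$, propagated through \eqref{eq:rec}. Then $q_n=1$ and
\[
q_{t-1}=1+\frac{q_td_t}{\lambda_t}\cdot\frac{\alpha_t(\alpha_t\sqrt{d_{t-1}}+\sigma_ta_t)}{\sqrt{d_{t-1}}}\ge1,\qquad t\ge2.
\]
Since $\partial(nF)/\partial r_t=-2q_td_t<0$, the rate budget is exhausted. The Karush--Kuhn--Tucker conditions give $\nu>0$ with $q_td_t\le\nu$, and equality if $r_t>0$. This says that $d_t=\min\{\lambda_t,\nu/q_t\}$.

Let $z>0$. As $\partial F/\partial b_1>0$, we have $K=z^2/2$ and $\nabla K=\frac\eta2\nabla_\xi(nF)$ for some $\eta>0$. With $\beta_t=b_t^2$, the $b_t$-component of this identity is the equation for $1/\beta_t$ in \eqref{eq:wf}. The $a_t$-component then reads $\alpha_t\sqrt{d_{t-1}}+\sigma_ta_t=\beta_t\alpha_t\sqrt{d_{t-1}}$. Substituting this into $\lambda_t$, $q_{t-1}$ and $K$ gives the remaining formulas.

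For $z=0$ we have $\xi^*=\xi^0$. The function $F(\cdot,\xi^0)$ is strictly convex, so the conditions are also sufficient and their solution is unique.

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Use the shape--gain scheme with an $r$ that is optimal for $\cD(R-C_0\delta,z)$, where $C_0$ is chosen below.

If $z=0$, then $\E l_t^2=\alpha_t^2\E e_{t-1}^2+\sigma_t^2$. With \eqref{eq:scheme}, this gives $\E l_t^2\le C$ and $\E\widehat D\le F(r,\xi^0)+C/p$.

Let $z>0$, and define
\begin{equation}\label{eq:psi}
\psi_t(x;a,b)=\sqrt{(\alpha_tx+\sigma_ta)^2+\sigma_t^2b^2},\qquad x\ge0.
\end{equation}
Then $l_t=\psi_t(e_{t-1};\hat a_t,\hat b_t)\le\psi_t(e_{t-1};|\hat a_t|,\hat b_t)$. The function $\psi_t$ is $\alpha_t$-Lipschitz in $x$, and it is nondecreasing if $a\ge0$. Let $\xi^+$ be $\hat\xi$ with each $\hat a_t$ replaced by $|\hat a_t|$. By induction from \eqref{eq:scheme},
\[
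l_t\le\sqrt{\lambda_t(r,\xi^+)}+C/p,\qquad e_t\le\sqrt{d_t(r,\xi^+)}+C/p.
\]
Since $K(\xi^+)=K(\hat\xi)$, it follows that
\[
\widehat D\le(1+1/p)\,\Gamma_r(K(\hat\xi))+C/p,\qquad l_t^2\le C\big(1+\Gamma_r(K(\hat\xi))\big).
\]
By \eqref{eq:density} and the identity $e^{-2K_t}=b_t^2e^{1-a_t^2-b_t^2}$, we have $\E e^{(p-2)K(\hat\xi)}\le Cp^{m/2}$. For $\mu\in\mathcal M_z$, the Donsker--Varadhan inequality then gives
\[
(p-2)\,\E_\mu K(\hat\xi)\le pz^2/2+C\log p .
\]
As $z>0$ is fixed, $\E_\mu K(\hat\xi)\le(z+C\delta)^2/2$. By Lemma~\ref{lem:game}(a) and Jensen's inequality, $\E_\mu l_t^2\le C$ and $\E_\mu\widehat D\le\Gamma_r(z^2/2)+C\delta$.

In both cases, \eqref{eq:scheme} gives $\E_\mu\widehat R\le|r|+C\delta$ for all $\mu\in\mathcal M_z$, with $C$ uniform over $r\in\Sigma_R$. Choose $C_0$ equal to this $C$. The code is then feasible, and its worst-case distortion is at most $\cD(R-C_0\delta,z)+C\delta$. Lemma~\ref{lem:game}(c) finishes the proof.

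\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

By hypothesis, $\hat r\ge0$. On the event in question, let $t$ be the first index with $\hat r_1+\cdots+\hat r_t>\tilde R$. Put $\bar r_s=\lfloor p\hat r_s\rfloor/p$ for $s<t$, and $\bar r_t=\tilde R-\sum_{s<t}\bar r_s$. There are at most $Cp^{n-1}$ possible values of $(t,\bar r)$. For each $t$, Kraft's inequality allows at most $e^{pR}$ values of $S_{1,t}$.

Fix $t$, $\bar r$ and $S_{1,t}$, and hence the reproductions $y_{1,t}$. Let $B_{1,t}$ be the projection of $B$ on the coordinates up to time $t$. Let $\mathcal X\subset\mathbb R^{pt}$ be the set of source paths $x_{1,t}$ that produce the fixed values and have $\hat\xi_{1,t}\in B_{1,t}$. Choose $\bar\xi\in B$, and compute $\bar\lambda_s,\bar d_s$, $s\le t$, from $(\bar r,\bar\xi)$. These numbers lie in $[c,C]$.

On $\mathcal X$ we have $\hat r_t\ge\bar r_t-n/p$. So Lemma~\ref{lem:path} gives
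\begin{equation}\label{eq:ball1}
\|x_t-y_t\|^2\le p\bar d_t+C .
\end{equation}
For $2\le s\le t$, put $\bar u_s=\sqrt{\bar d_{s-1}}\,(\alpha_s\sqrt{\bar d_{s-1}}+\sigma_s\bar a_s)$. On $\mathcal X$, the quantities $\|E_{s-1}\|^2$, $\langle E_{s-1},\widehat X_s\rangle$ and $\|\widehat X_s\|^2$ are within $C$ of $p\bar d_{s-1}$, $p\bar u_s$ and $p\bar\lambda_s$, respectively. Expanding the square yields
\begin{equation}\label{eq:ball2}
\Big\|x_{s-1}-y_{s-1}-\frac{\bar u_s}{\bar\lambda_s}(x_s-\alpha_sy_{s-1})\Big\|^2\le p\bar v_s+C,\qquad
\bar v_s=\bar d_{s-1}-\frac{\bar u_s^2}{\bar\lambda_s}=\frac{\bar d_{s-1}\sigma_s^2\bar b_s^2}{\bar\lambda_s}.
\end{equation}
Thus $x_t$ lies in a fixed ball, and each $x_{s-1}$ lies in a ball determined by $x_s$. For $v\ge c$, a ball of squared radius $pv+C$ has volume at most $C'(2\pi ev)^{p/2}$. Since $\bar\lambda_1=\sigma_1^2\bar b_1^2$,
\[
\bar d_t\prod_{s=2}^t\bar v_s=\prod_{s=1}^t\frac{\bar d_s}{\bar\lambda_s}\,\sigma_s^2\bar b_s^2=e^{-2\tilde R}\prod_{s=1}^t\sigma_s^2\bar b_s^2 .
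\]
By \eqref{eq:ball1}, \eqref{eq:ball2} and Fubini's theorem,
\[
\operatorname{vol}(\mathcal X)\le Ce^{-p\tilde R}\prod_{s\le t}(2\pi e\,\sigma_s^2\bar b_s^2)^{p/2}.
\]
On $\mathcal X$, the density of $X_{1,t}$ is at most $C\prod_{s\le t}(2\pi\sigma_s^2)^{-p/2}e^{-p(\bar a_s^2+\bar b_s^2)/2}$. Multiplying the two bounds and using \eqref{eq:density}, we get
\[
\Prob(X_{1,t}\in\mathcal X)\le Ce^{-p\tilde R}e^{-p\sum_{s\le t}K_s(\bar\xi)}\le Cp^ne^{-p\tilde R}\,\Prob(\hat\xi_{1,t}\in B_{1,t}).
\]
By Lemma~\ref{lem:path}, $\hat\xi_{t+1,n}$ is independent of $X_{1,t}$. Hence $\Prob(X_{1,t}\in\mathcal X\mid\hat\xi\in B)\le Cp^ne^{-p\tilde R}$. Summing over $t$, $\bar r$ and $S_{1,t}$ proves the lemma.

\section{Proof of Theorem \ref{thm:excess}}\label{app:excess}

We need two facts about Gaussian vectors. Throughout this appendix, $p$ is sufficiently large. Let $\hat\zeta$ denote $\hat\xi$ in the coordinates of Appendix~\ref{app:game}.

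\begin{lemma}\label{lem:couple}
There is a function $\gamma$ of $\hat\xi$, with law $\mathcal N(0,I_m/p)$, such that for each fixed $A$ we have $\|\hat\zeta-\gamma\|\le C/p$ whenever $\|\gamma\|\le A$.
\end{lemma}
\begin{IEEEproof}
The coordinates of $\hat\xi$ are independent. Map each of them increasingly to a $\mathcal N(0,1/p)$ variable. This leaves the $\hat a_t$ unchanged.

By \eqref{eq:density}, $w=\omega(\hat b_1)$ has density proportional to $\tau(w)e^{-pw^2/2}$, where $\tau(w)=w/(b^2-1)$ and $b=\omega^{-1}(w)$. The function $\tau$ is smooth and positive, and
\[
(\log\tau)'(w)=\frac1w-\frac{2b^2w}{(b^2-1)^2}\longrightarrow0\quad\text{as }w\to\pm\infty .
\]
So $|(\log\tau)'|\le C$ on $\mathbb R$. The law of $w$ therefore lies between $\mathcal N(-C/p,1/p)$ and $\mathcal N(C/p,1/p)$ in likelihood-ratio order, and hence in stochastic order. It follows that $w$ differs from its Gaussian image by at most $C/p$.

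For $t\ge2$, apply the same argument to $\hat b_t\sqrt{p/(p-1)}$, with $p-1$ in place of $p$. When $\|\gamma\|\le A$, the rescalings contribute a further $O(1/p)$.
\end{IEEEproof}

\begin{lemma}\label{lem:quant}
Let $\gamma\sim\mathcal N(0,I_m/p)$ and let $\phi$ be $(A,L)$-regular. There are $C$ and $p_0$, depending only on $m,A,L$, such that for $p\ge p_0$ and $|z|\le A-1$,
\begin{align}
\Prob\big(\|\gamma\|\le A,\ \phi(\gamma)\le\phi^\star(z)+C\delta\big)&\ge1-Q(\sqrt p\,z),\label{eq:q1}\\
\Prob\big(\|\gamma\|\le A,\ \phi(\gamma)\ge\phi^\star(z)-C\delta\big)&\ge Q(\sqrt p\,z).\label{eq:q2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Replacing $(\phi,z)$ by $(-\phi,-z)$ exchanges the two claims, so we assume $z\ge0$. Let $x$ maximize $\phi$ on $\|x\|\le z$. Put $y=\sqrt p\,z$ and $z_1=1/(40L^2)$. We use the standard bounds
\[
cp^{-1/2}e^{-pz^2/2}\le Q(y)\le e^{-pz^2/2},\qquad
\Prob(\|\gamma\|>s)\le Cp^{m/2}e^{-ps^2/2}\quad(0\le s\le A).
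\]

{\it Case $z\ge z_1$.} For a large constant $C_1$,
\[
\Prob(\|\gamma\|>z+C_1\delta)\le Cp^{m/2-C_1z_1}e^{-pz^2/2}\le Q(y).
\]
With the Lipschitz property, this gives \eqref{eq:q1}. The ball of radius $1/p$ around $(1-C_1\delta/z)x$ has probability at least $cp^{C_1z_1-m/2}e^{-pz^2/2}\ge Q(y)$. It lies within $C\delta$ of $x$, which gives \eqref{eq:q2}.

{\it Case $z\le z_1$.} On the ball of radius $5z_1$, $\nabla\phi$ is within $1/(8L)$ of $\nabla\phi(0)$. So it does not vanish, and $x=zu$ with $u=\nabla\phi(x)/\|\nabla\phi(x)\|$. On that ball, the derivative of $\phi$ along $u$ lies in $[1/(2L),L]$.

Write $\gamma=su+v$ with $v\perp u$, and suppose that $\|\gamma\|\le2z_1$. Then $|\phi(zu+v)-\phi(x)|\le L\|v\|^2/2$. Moving along $u$ gives
\begin{align*}
s\le z+\delta-L^2\|v\|^2\ &\Longrightarrow\ \phi(\gamma)\le\phi(x)+L\delta,\\
s\ge z-\delta+L^2\|v\|^2\ &\Longrightarrow\ \phi(\gamma)\ge\phi(x)-L\delta .
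\end{align*}
Let $T=(\log p-L^2p\|v\|^2)/\sqrt p$, and note that $p\|v\|^2\sim\chi^2_{m-1}$ is independent of $s$. The first condition on $s$ fails with probability $\E Q(y+T)$, and the second holds with probability $\E Q(y-T)$.

Put $\kappa=-Q'(y)/(\sqrt p\,Q(y))$. Then $1/(2\sqrt p)\le\kappa\le(1+y)/\sqrt p\le2z_1$, so $\kappa L^2\le1/20$. Since $-1\le(\log Q)''\le0$,
\begin{align*}
\E Q(y+T)&\le Q(y)\,\E e^{-\kappa\sqrt p\,T}\le Q(y)e^{-\kappa(\log p-C)}\le Q(y)(1-p^{-1/2}),\\
\E Q(y-T)&\ge Q(y)\,e^{\kappa\sqrt p\,\E T-\E T^2/2}\ge Q(y)e^{\kappa(\log p-C)-C(\log p)^2/p}\ge Q(y)(1+p^{-1/2}).
\end{align*}
The first line uses the chi-square moment generating function, and the second uses Jensen's inequality. Finally, $\Prob(\|\gamma\|>2z_1)\le Cp^{m/2}e^{-2pz_1^2}\le p^{-1/2}Q(y)$. Both claims follow.
\end{IEEEproof}

Let $R$ range over a compact subset of $(0,\infty)$, let $|z|\le z_0$, and put $A=z_0+2$. We shall prove that, for some constant $C_*$,
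\begin{equation}\label{eq:quantile}
\epsilon_p\big(R,\cD(R,z)+C_*\delta\big)\le Q(\sqrt p\,z)\le\epsilon_p\big(R,\cD(R,z)-C_*\delta\big).
\end{equation}
This implies \eqref{eq:main}. Indeed, $z=z(R,D)$ is bounded on compact sets, and by Lemma~\ref{lem:game}(c),
\[
\cD(R,z-C\delta)+C_*\delta\le D\le\cD(R,z+C\delta)-C_*\delta
\]
for a suitable $C$, while $\epsilon_p$ is nonincreasing in $D$.

\subsection{Achievability}

Use the shape--gain scheme with an $r$ that is optimal for $\cD(R-C_0\delta,z)$. With $\psi_t$ from \eqref{eq:psi}, define a comparison chain by $\bar e_0=0$ and
\[
\bar l_t=\psi_t(\bar e_{t-1};\hat a_t,\hat b_t),\qquad\bar e_t=e^{-r_t}\bar l_t+1/p .
\]
For fixed $x\ge0$, $\psi_t(x;\hat a_t,\hat b_t)$ is a scaled noncentral chi variable, so it is stochastically nondecreasing in $x$. Generate both chains from common uniform variables through their conditional quantile functions. By \eqref{eq:scheme} and induction, this couples $l_{1,n}$ with a copy of $\bar l_{1,n}$ that dominates it coordinatewise.

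The Lipschitz property of $\psi_t$ gives $|\bar l_t-\sqrt{\lambda_t(r,\hat\xi)}|\le C/p$. Apply Lemma~\ref{lem:couple}, and \eqref{eq:q1} with $\phi=F(r,\cdot)$, which is regular by Lemma~\ref{lem:game}(d). With probability at least $1-Q(\sqrt p\,z)$,
\[
\max_t\bar l_t\le C_2,\qquad\frac1n\sum_t\big(e^{-r_t}\bar l_t+1/p\big)^2\le\cD(R-C_0\delta,z)+C\delta,
\]
where $C_2$ does not depend on $C_0$. By domination, the same statement holds for $l_{1,n}$. On that event, \eqref{eq:scheme} gives $\widehat R\le R$ if $C_0$ is large enough, and $\widehat D\le\cD(R,z)+C_*\delta$.

On the same event, $J_t\le pC_2+1$. We may therefore send $J_t$ with a fixed number $O(\log p)$ of bits, and send an arbitrary packet if it is out of range. This makes all packet lengths fixed.

\subsection{Converse}

Put $D=\cD(R,z)-C_*\delta$ and take any code. We modify its reproductions recursively. At time $t$, one extra bit tells the decoder whether the original $Y_t$, or $\alpha_t$ times the previous modified reproduction, is closer to $X_t$. The decoder outputs the closer one. The new code satisfies the hypothesis of Lemma~\ref{lem:cover}, and its distortion is no larger. It suffices to show, for the new code, that
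\[
\mathcal S=\{\widehat R\le R+n/p,\ \widehat D\le D\}
\]
has probability at most $1-Q(\sqrt p\,z)$.

Let $R'=R+(3n+2)\delta$ and $z'=z-1/p$. By Lemma~\ref{lem:game}(a),(d) and \eqref{eq:q2}, the set of environments
\[
\mathcal U=\big\{\|\gamma\|\le A,\ \phi_{R'}(\gamma)\ge\cD(R',z')-C\delta\big\}
\]
has probability at least $Q(\sqrt p\,z')$. Tile the $\xi$-space by cubes of side $1/p$, and let $\mathcal B$ be the family of cubes that meet $\mathcal U$. By Lemma~\ref{lem:couple}, they lie in a fixed compact set of environments, so there are at most $Cp^m$ of them.

By Lemmas~\ref{lem:game}(c),(d) and~\ref{lem:couple}, we can choose $C_*$ so large that $\phi_{R'}>D$ on all these cubes, and also $\cD(R',z)>D$. Recall that $\widehat D=F(\hat r,\hat\xi)$ and $\hat r\ge0$. Hence, for $B\in\mathcal B$, the event $\mathcal S\cap\{\hat\xi\in B\}$ forces $|\hat r|>R'$. We claim that
\begin{equation}\label{eq:claim}
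\sum_{B\in\mathcal B}\Prob(\mathcal S,\ \hat\xi\in B)\le Cp^{-2}\max\big\{e^{-pz^2/2},\ \mathbf 1_{z\ge0}\,\Pi\big\},\qquad \Pi=\sum_{B\in\mathcal B}\Prob(\hat\xi\in B).
\end{equation}

If $z\ge0$, apply Lemma~\ref{lem:cover} with $\tilde R=R'$. It bounds the sum by $Cp^{-n-2}\Pi$.

If $z<0$, then on $\mathcal S\cap\{\hat\xi\in B\}$ Lemma~\ref{lem:game}(b) also gives $K(\hat\xi)+|\hat r|-R'>z^2/2$. With $K_B=\sup_BK$, we may thus apply Lemma~\ref{lem:cover} with $\tilde R=R'+(z^2/2-K_B)^+$. By \eqref{eq:density}, $\Prob(\hat\xi\in B)\le Cp^{-m/2}e^{-pK_B}$. Each term of the sum is therefore at most $Cp^{-n-2-m/2}e^{-pz^2/2}$. There are at most $Cp^m$ terms and $m/2<n$, so \eqref{eq:claim} holds in this case too.

Since $\Pi\ge Q(\sqrt p\,z')$, and $Q(\sqrt p\,z')\le Ce^{-pz^2/2}$ when $z\ge0$, \eqref{eq:claim} gives in both cases
\[
\Prob(\mathcal S^c)\ge Q(\sqrt p\,z')-Cp^{-2}e^{-pz^2/2}.
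\]
Integrating the Gaussian density over $[\sqrt p\,z',\sqrt p\,z]$ shows that $Q(\sqrt p\,z')-Q(\sqrt p\,z)\ge cp^{-1/2}e^{-pz^2/2}$. Hence $\Prob(\mathcal S^c)\ge Q(\sqrt p\,z)$, which proves \eqref{eq:quantile}.

\section{Proof of Corollary \ref{cor:disp}}\label{app:disp}

Write $\phi_R(\zeta)=\min_{s\in\Sigma_1}F(Rs,\zeta)$. Near $(R(D),0)$, the objective is smooth and strongly convex in $s$. As in the proof of Lemma~\ref{lem:game}(d), $\phi_R(\zeta)$ has a Lipschitz gradient jointly in $(R,\zeta)$, obtained by differentiating at the minimizer. Since $q_td_t=\nu$ whenever $r_t>0$, at $(R(D),0)$ we have $\partial\phi_R/\partial R=-2\nu/n$. Also,
\[
n\frac{\partial F}{\partial a_t}=2\frac{q_td_t}{\lambda_t}\alpha_t\sigma_t\sqrt{d_{t-1}},\qquad
n\frac{\partial F}{\partial\omega(b_t)}=\sqrt2\,\frac{q_td_t}{\lambda_t}\sigma_t^2 .
\]
As $2\alpha_t^2\sigma_t^2d_{t-1}+\sigma_t^4=\lambda_t^2-\alpha_t^4d_{t-1}^2$, these give $\|\nabla_\zeta\phi_R\|=2\nu\sqrt V/n$, with $V>0$ as in \eqref{eq:V}. By Lemma~\ref{lem:game}(a),
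\[
\cD(R(D)+x,z)=D+\frac{2\nu}n\big(\sqrt V\,z-x\big)+O(x^2+z^2).
\]
Lemma~\ref{lem:game}(c) gives $z(R(D)+x,D)=O(|x|)$, and so
\[
z(R(D)+x,D)=x/\sqrt V+O(x^2).
\]
Both statements follow by inserting this in \eqref{eq:main}, since $\epsilon_p$ is nonincreasing in $R$.

\end{document}
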